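# Safe State Estimation in Fully Switchable Electric Systems: Radial Operation Has Only an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider active estimation of the discrete fault state of an AC/DC electric system under a safety rule: no test may parallel two generators or close a loop on the AC side. We assume that the state is fixed, the sensors are reliable, the controller can switch off every component that can fail, and at most $f$ components are open-circuited. We prove that every estimation strategy, safe or not, can be replaced by a safe one that learns at least as much in every state and uses at most $c+24\cdot 2^f\ln|\Omega|$ additional reconfigurations. Here $c$ is the number of generators and rectifiers, and $\Omega$ is the set of possible states. The bound holds for every topology and sensor placement, and does not grow with the length of the strategy. Examples show that both terms are optimal up to absolute constants and that the switchability assumption cannot be dropped. The proof uses a random spanning tree that keeps each reachable bus connected with probability at least $2^{-f}$ under $f$ unknown edge failures.

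## I. INTRODUCTION AND MOTIVATION

An electric system with few sensors can be diagnosed by reconfiguring it and watching how the readings change. Maillet, Xu, Ozay and Murray [9] developed this idea for aircraft and used adaptive submodularity [5] to analyze a greedy choice of configurations. Their controller may try any setting of its contactors. In practice, aircraft AC sources must not be paralleled [17], and utility distribution networks are operated without loops [15]. The conclusion of [9] asks for performance bounds when unsafe actions are disallowed, and identifies the obstacle: the set of available actions changes as information is gathered.

Later work extended the greedy analysis to persistent sensor faults [18], and [14] gives approximation algorithms for decision trees with precedence constraints among the tests. Switch networks can be learned with polynomially many unrestricted queries [3], [11]. None of these results compares a safe controller with an unrestricted one.

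There is reason to expect a large gap. A meshed configuration tests exponentially many supply paths to a bus at once, while a loop-free one tests only one. With $f$ faults, reproducing a single unsafe test can take on the order of $2^f\ln|\Omega|$ safe tests (Section V).

The goal of this paper is to show that this price is paid only once. Suppose that every fallible component is switchable and that at most $f$ are open-circuited. Then any $k$-step strategy can be matched, state by state, by a loop-free strategy with
$$k+c+24\cdot 2^f\ln|\Omega|$$
steps (Theorem 1). Guarantees for unrestricted strategies, including the greedy guarantee, therefore carry over to safe ones. This answers the question of [9] for this safety rule and class of circuits. The theorem counts reconfigurations, not computation.

The proof follows the pattern of predicting by majority and then verifying, which is standard in query learning [6], [8]. It also uses ear decompositions, as in [3], and cycle-space sampling [10], [4]. Two ingredients are, to our knowledge, new.

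The first is a closure property. If every loop-free test has a predictable outcome, then the supply paths believed to work are exactly the supply paths of one subnetwork.

The second is the random tree of Theorem 2. Independent spanning trees [7] and uncoverings [1] require the connectivity to exceed the number of faults, and replacement path coverings [16], [2] grow with the path length. Theorem 2 has neither restriction.

## II. PROBLEM SETUP

### A. General problem description

We use the fault and sensor model of [9], with components written as edges. Solid wires are contracted. The circuit is a multigraph with $m$ edges and no self-loops. Its nodes are the AC buses, the DC buses and a root $r$, which represents the common source of all generators. There are four kinds of edges:

- a *generator* joins $r$ to an AC bus;
- an *AC line* joins two AC buses;
- a *rectifier* joins an AC bus to a DC bus and conducts only in that direction;
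- a *DC line* joins two DC buses.

Generators and rectifiers are called *units*, and there are $c$ of them. Generators and AC lines are called *AC edges*. Voltage sensors are placed on an arbitrary set of buses.

A state is a pair $x=(F,U)$. The set $F$ consists of the edges that do not conduct, such as offline units and lines with a contactor stuck open. The set $U$ consists of the conducting units that are unhealthy. The true state $x_0$ is fixed and belongs to a known set $\Omega$.

*Assumption 1:* Every edge is in series with a controllable contactor, which opens when commanded.

*Assumption 2:* There is an integer $f\ge1$ such that $|F|\le f$ for all states in $\Omega$.

No bound on $|U|$ is needed, and faults need not be independent.

### B. Mathematical formulation

An action $A$ is the set of edges whose contactors are commanded closed. A *route* to a sensor $s$ is a simple path from $r$ to $s$ that respects the direction of rectifiers. It contains one generator and at most one rectifier. A set of edges is *intact* if it avoids $F$.

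The *level* of a route is $0$ if it is not intact, $2$ if it is intact and meets $U$, and $1$ otherwise. Sensor $s$ reads
$$\mu_s(A,x)=\max\{\text{level of }P\text{ in }x:\ P\subseteq A\text{ is a route to }s\},\tag{1}$$
where $\max\emptyset=0$. The values $0,1,2$ mean no voltage, admissible voltage and improper voltage. The outcome $\mu(A,x)$ is the vector of all readings. It is nondecreasing in $A$.

A strategy maps past outcomes to the next action or to a decision to stop. A state is *consistent* if it agrees with all outcomes so far. We write $S(\pi,x_0)$ for the set of consistent states when strategy $\pi$ stops.

A strategy is *safe* if, in every true state and for every action $A$ that it takes there, the AC edges of $A\setminus F$ connected to $r$ form a tree. Thus it never parallels two online generators or energizes an AC loop. The actions available to a safe strategy depend on what it has learned.

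An action is *radial* if its AC edges contain no cycle. Radial actions are safe in every state. Our strategies use only radial actions, while our lower bounds apply to all safe strategies.

To *probe* a route is to close exactly its edges. A probe is radial and reveals the level of the route.

## III. STRATEGY

In this section we convert an arbitrary strategy $\pi$ into a radial one and bound the number of extra steps.

### A. Safe strategy

The strategy runs in phases. Let $V$ be the set of consistent states at the start of a phase. It is held fixed during the phase. For an edge set $X$, let $\varphi(X)$ be the fraction of states in $V$ in which $X$ is not intact. The function $\varphi$ is monotone and subadditive.

We call $V$ *settled* if every radial action has an outcome produced by more than $7/8$ of the states in $V$. This is the *expected* outcome of the action. If $V$ is not settled, some radial action is certain to eliminate at least $1/8$ of $V$. The following definitions concern a settled $V$.

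*Trusted routes.* By considering its probe, every route $P$ satisfies
$$\varphi(P)<1/8\quad\text{or}\quad\varphi(P)>7/8.\tag{2}$$
In the first case $P$ is *trusted*. Let $B$ be the union of the trusted routes. A rectifier is trusted if it lies in $B$. A state is *deviant* if it has an intact route that is not contained in $B$.

*Challenges.* A *challenge* is a radial action together with a set of watched sensors, such that no route in the action to a watched sensor is contained in $B$. It *fires* if a watched sensor shows voltage. A challenge can fire only in a deviant state.

*An auxiliary graph.* Form an undirected graph $G^+$ by deleting all rectifiers and adding a node $t$ and the following *virtual* edges, which never fail:

- an edge $e_0=rt$;
- an edge $st$ for each sensor $s$;
- edges $at$ and $rb$ for each trusted rectifier from $a$ to $b$.

A *strand* is a simple $r$–$t$ path in $G^+$ other than $e_0$. A route with no rectifier gives one strand. A route through a trusted rectifier gives two, one on each side of the rectifier. Let $B^+$ be the union of $e_0$ and the strands of trusted routes.

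An *ear* of a subgraph $H\subseteq G^+$ is a path between two distinct nodes of $H$ whose edges and inner nodes are outside $H$.

*Data kept between phases.* The strategy maintains a set of *cleared* units, which are known to be healthy. It also maintains a union of routes $M$ and an integer $d$ satisfying:

**(I)** In every consistent state, all intact routes lie in $M$, and $|F\cap M|\le d$.

A trusted route is intact in some state of $V$, so (I) implies $B\subseteq M$. If $B\ne M$, choose a route in $M$ that is not contained in $B$. Its *escape* is the subpath that begins with its first edge outside $B$ and ends at the next bus of $B$, or at the sensor if there is no such bus. All edges of the escape lie in $M\setminus B$.

*Radial substitutes.* Given an action $A$, consider the graph formed by the AC buses and the AC lines of $A\cap B$. For each component incident with a generator in $A\cap B$, take a spanning tree and one such generator, choosing an uncleared generator if there is one. Add all rectifiers and DC lines of $A$. The result $A'$ is a radial subset of $A$.

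**Algorithm 1** Safe simulation of a strategy $\pi$

Actions in lines 4–8 carry a prediction, shown in brackets. Whenever a prediction fails, return at once to line 2.

1. Let $M$ be the union of all routes and $d=f$. No unit is cleared.
2. Start a phase. If $V$ is not settled, perform a radial action that has no expected outcome, and repeat this line.
3. Compute $B$. If $B=M$, go to line 7. Otherwise fix an escape.
4. For each bus $z$ of $B$ that is an end of the escape or of an ear of $B^+$, probe a trusted route $P_z$ through $z$. [The route is intact.]
5. While a consistent deviant state exists, perform a challenge that fires in the largest number of such states. [It does not fire.]
6. Set $M\leftarrow B$ and $d\leftarrow d-1$.
7. While some trusted route has expected level $1$ and contains an uncleared unit, probe it. [Its level is $1$.] Clear its units.
8. While $\pi$ has not stopped, take its pending action $A$ and perform $A'$. [The outcome is the expected one.] Report this outcome to $\pi$ as the outcome of $A$.

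### B. Worst-case performance guarantees

We first describe the structure of a settled set.

*Proposition 1:* Let $V$ be settled.

(a) Every route contained in $B$ is trusted.

(b) Every ear $R$ of $B^+$ has $\varphi(R)>1/2$. Fewer than $6f$ nodes are ends of such ears.

(c) No challenge fires in its expected outcome.

*Proof:* Given in Appendix B. ∎

In particular, every prediction in Algorithm 1 holds for the expected outcome. A failed prediction therefore leaves fewer than $|V|/8$ consistent states.

*Proposition 2:* Suppose that (I) holds and line 4 has been completed.

(a) For every nonempty set $D$ of consistent deviant states, some challenge fires in at least $2^{-d-2}|D|$ of them.

(b) Every consistent state in which the escape is intact is deviant.

*Proof:* Given in Appendix C. ∎

Invariant (I) holds initially. At line 6 no consistent state is deviant. Hence every consistent state has all its intact routes in $B$ and, by Proposition 2(b), has an edge of $F$ in $M\setminus B$. So line 6 preserves (I). Since $x_0$ is always consistent, $d$ never becomes negative.

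*Proposition 3:* If the prediction in line 8 holds, then $\mu(A,x)=\mu(A',x)$ for every state $x$ that remains consistent.

*Proof:* Since $A'\subseteq A$, it suffices to show $\mu_s(A',x)\ge\mu_s(A,x)$ whenever the right side is positive. Let $P\subseteq A$ be a route attaining the maximum in (1). In line 8 we have $M=B$, so $P\subseteq B$.

Replace the AC part of $P$ by the AC path in $A'$ from $r$ to the last AC bus of $P$. This gives a route $P'\subseteq A'\cap B$ to $s$. It is trusted by Proposition 1(a), so its expected level is at least $1$.

Suppose $P$ has level $2$ in $x$. Then it contains an uncleared unit. So does $P'$, because the two routes have the same rectifier, if any, and $A'$ prefers uncleared generators. Since line 7 has been completed, the expected level of $P'$ is $2$.

In both cases the expected level of $P'$ is at least $\mu_s(A,x)$. Some state of $V$ gives the expected outcome for both $P'$ and $A'$. By monotonicity, the expected reading of $A'$ at $s$ is also at least $\mu_s(A,x)$. This reading was observed, so it equals $\mu_s(A',x)$. ∎

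**Theorem 1:** Under Assumptions 1 and 2, let
$$\Delta=c+24\cdot2^f\ln|\Omega|.$$
For every strategy $\pi$ there is a deterministic strategy $\pi'$ that uses only radial actions and has the following property. For every $x_0\in\Omega$, if $\pi$ stops after $k$ steps, then $\pi'$ stops after at most $k+\Delta$ steps, and
$$S(\pi',x_0)\subseteq S(\pi,x_0).$$

*Proof:* If $|\Omega|=1$, no action is needed. Otherwise let $\pi'$ be Algorithm 1 and put $\Lambda=\ln|\Omega|\ge\ln2$. By Proposition 3, each outcome reported to $\pi$ is correct in every state that remains consistent. This proves the inclusion.

We divide the steps into five groups. The last four contain only steps whose prediction holds.

*Steps that end a phase.* Each leaves at most $7|V|/8$ consistent states. There are at most $\Lambda/\ln(8/7)\le8\Lambda$ of them.

*Line 4.* Every settled phase except the last shrinks the consistent set by a factor of more than $8$. Thus there are at most $\Lambda/2+1$ settled phases. By Proposition 1(b), each makes at most $6f+1$ probes in this line.

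*Line 5.* Put $p=2^{-d-2}$. By Proposition 2(a), after $j$ challenges that do not fire, at most $e^{-pj}|V|$ consistent deviant states remain.

Suppose the next challenge fires. Then every remaining state is deviant, so the next phase starts with at most $e^{-pj}|V|$ states. Since $p\ge2^{-f-2}$, the values of $j$ in all such interrupted runs sum to at most $2^{f+2}\Lambda$.

A run that is not interrupted has at most $\Lambda/p+1$ steps and is followed by a decrease of $d$. These runs contribute at most
$$\sum_{d=1}^{f}\left(2^{d+2}\Lambda+1\right)\le2^{f+3}\Lambda+f.$$

*Line 7.* Each step clears a new unit, so there are at most $c$.

*Line 8.* Each step advances $\pi$, so there are $k$.

The total is at most
$$k+c+(12\cdot2^f+3f+8.5)\Lambda+7f+1.$$
For $f\ge1$ we have $3f+8.5\le6\cdot2^f$ and $7f+1\le4\cdot2^f\le6\cdot2^f\Lambda$. The bound follows. ∎

For a prior $\mathbb P$ on $\Omega$, let $\mathrm{val}(\pi)=\mathbb E\big[1-\mathbb P[S(\pi,X)]\big]$ be the expected eliminated mass. This is the objective of [9], shifted by one. Let $\mathrm{OPT}_k$ be its maximum over all $k$-step strategies, including unsafe ones.

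*Corollary 1:* Under Assumptions 1 and 2, some radial strategy with at most $k+\Delta$ steps has value at least $\mathrm{OPT}_k$. The safe simulation of the $k$-step greedy strategy of [9] has value at least $(1-1/e)\mathrm{OPT}_k$.

*Proof:* Theorem 1 gives $\mathrm{val}(\pi')\ge\mathrm{val}(\pi)$. Apply it to an optimal strategy and to the greedy strategy, whose value is at least $(1-1/e)\mathrm{OPT}_k$ by [5], [9]. ∎

The benchmark is unrestricted, so the corollary applies under any history-dependent rule that leaves the radial actions available.

## IV. IMPLEMENTATION

This section gives the sampler used to construct challenges. It also gives a simpler simulation that does not enumerate $\Omega$.

### A. Sampling radial configurations

The sampler is a randomized depth-first search that may revisit nodes. It was suggested by Sheffield's exploration trees [13], in which one tree contains a percolation exploration path to every target.

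**Algorithm 2** Random tree in an undirected multigraph with root $r$

Initially $T$ is empty, all edges are unused, and only $r$ is reached. Call Visit$(r)$ and return $T$.

Visit$(u)$: If $u$ has no unused edge, return. Otherwise take an unused edge $e=uw$ and mark it used. Execute both of the following, in an order chosen by a fair coin:

- *Stay:* call Visit$(u)$.
- *Cross:* if $w$ is not reached, mark it reached and add $e$ to $T$. In either case, call Visit$(w)$.

Each edge is used at most once, so the running time is linear.

**Theorem 2:** Let $G$ be an undirected multigraph with root $r$. Fix an edge set $F$ and a node $v$ connected to $r$ in $G-F$. With probability at least $2^{-|F|}$, the tree $T$ contains an $r$–$v$ path that avoids $F$.

*Proof:* Call a reached node *live* if its tree path avoids $F$. A live node stays live. For a spanning subgraph $H$, let $\beta(H)$ be its cycle rank and put
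$$\rho(H)=\beta(H)-\beta(H-F).$$
Then $0\le\rho(H)\le|F|$. Deleting an edge lowers $\rho$ by one if the edge lies on a cycle of $H$ but on no cycle of $H-F$. Otherwise $\rho$ is unchanged.

We prove the following claim by induction on the number of edges of $H$. Suppose Visit$(u)$ is called when the unused edges form $H$. Suppose also that every reached node in the component of $u$ in $H$ is live, and that $v$ is connected to $u$ in $H-F$. Then $v$ is live on return with probability at least $2^{-\rho(H)}$.

If $v$ is already reached, it is live. Otherwise the call selects an edge $e=uw$. Put $H'=H-e$. Call Stay *good* if $v$ is connected to $u$ in $H'-F$. Call Cross *good* if $e\notin F$ and $v$ is connected to $w$ in $H'-F$.

At least one option is good. If a good option is executed first, the induction hypothesis applies to its call and gives probability at least $2^{-\rho(H')}$. There are three cases.

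1. Both options are good. The probability is at least $2^{-\rho(H')}\ge2^{-\rho(H)}$.
2. Only one is good, and $e$ lies on a cycle of $H$. Then $e$ lies on no cycle of $H-F$, since otherwise both would be good. Hence $\rho(H')=\rho(H)-1$. The good option comes first with probability $1/2$, which gives the bound.
3. Only one is good, and $e$ is a bridge of $H$. The two options work in different components of $H'$. In either order, the good one is called with its component untouched and with a value of $\rho$ at most $\rho(H)$. The induction hypothesis gives the bound.

The theorem is the claim for the initial call. ∎

The bound is exact for a series connection of $f$ pairs of parallel edges. If one random edge of each pair fails, any fixed end-to-end path survives with probability $2^{-f}$.

### B. Avoiding state enumeration

Like the greedy strategy of [9], Algorithm 1 searches over actions and states. This can be avoided at a multiplicative cost in steps.

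*Corollary 2:* Under Assumptions 1 and 2, suppose there are $g$ generators and $\sigma$ sensors. For any action $A$ and $0<\delta<1$, the outcome $\mu(A,x_0)$ can be recovered with probability at least $1-\delta$ from at most $g\lceil2^f\ln(\sigma/\delta)\rceil$ radial actions. Each is computed in linear time without using $\Omega$.

*Proof:* For each generator $e\in A$, run Algorithm 2 independently $\lceil2^f\ln(\sigma/\delta)\rceil$ times on $e$ and the AC lines of $A$. Perform each tree together with the rectifiers and DC lines of $A$. Report the largest reading of each sensor.

No reading exceeds the true one. Suppose an intact route $P$ attains the maximum in (1). Each tree grown from its generator has an intact path to the last AC bus of $P$ with probability at least $2^{-f}$. That path gives a route with the same units, and hence the same level. Each sensor is therefore wrong with probability at most $\delta/\sigma$. ∎

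This procedure never opens a rectifier or DC line that $A$ closes. It therefore needs Assumption 1 only for AC edges.

## V. EXAMPLES

We now examine the size of $\Delta$ and the role of Assumption 1.

### A. Both terms are necessary

**Theorem 3:** In each case below there are a circuit and a set $\Omega$ satisfying Assumptions 1 and 2, and a state that one unrestricted action identifies.

(a) For every $c\ge1$, there is an example with $c$ units and $|\Omega|=c+1$ in which every safe strategy needs at least $c$ steps to identify that state.

(b) For every $f\ge2$, there are examples with one unit and arbitrarily large $\Omega$ in which every safe strategy needs at least $\frac19 2^f\ln|\Omega|$ steps to identify that state.

*Proof:* (a) Connect $c$ generators to one bus with a sensor. Either all are healthy or exactly one is unhealthy. Closing all contactors identifies the first state. A safe strategy must test the generators one at a time.

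(b) Let $n\ge2^f$. Connect in series a generator, $n+f-2$ pairs of parallel AC lines, and a final line to a sensor. In state $x^*$ only the final line is open. In each other state, one line is open in each of the first $f-2$ pairs and in each of two further pairs. Then
$$|\Omega|=1+2^f\binom n2\le n^3.$$
Closing all contactors shows voltage in every state except $x^*$.

In $x^*$, an action containing two routes energizes a loop, so a safe strategy tests at most one route per step. To identify $x^*$, it must test a route intact in $x$ for every $x\ne x^*$.

We use the standard counting argument for universal test sets (see [12]). Encode routes as binary words and fix a prefix of length $f-2$. For any two later positions $i\ne j$, some tested word with this prefix must have $0$ at $i$ and $1$ at $j$. Thus the last $n$ columns of the matrix of these words are distinct, and it has at least $\log_2n$ rows. Summing over prefixes gives at least
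$$2^{f-2}\log_2n\ge\tfrac19\,2^f\ln|\Omega|$$
steps. ∎

### B. Comparison with the length of a diagnosis

If at most $f$ components are open or unhealthy, then $|\Omega|\le(2m+1)^f$. For fixed $f$ and $c$, this gives $\Delta=O(\log m)$.

Diagnosis itself can take linearly many steps. Suppose a generator bus is joined to a single sensor by $n$ parallel lines, exactly one of which is open. An action is informative only if it closes exactly one of these lines, so $n-1$ steps are needed in the worst case. For fixed $f$ and $c$, whenever diagnosis takes $\omega(\log m)$ steps, safety costs only a factor $1+o(1)$.

### C. A circuit with an uncontrolled contactor

The model of [9] also allows uncontrolled contactors that are not in series with a controlled one. One such contactor can make safe simulation impossible.

Let a generator feed bus $a$. Join $a$ to $b$ by an uncontrolled edge $e$ and a controlled edge $e'$, and join $b$ to a sensor $s$. In state $x_1$ only $e$ is open. In state $x_2$ only $bs$ is open.

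Closing all contactors distinguishes the two states. Every action that does so closes the generator and $e'$, and hence energizes a loop in $x_2$. No safe strategy can distinguish them.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

In a fully switchable circuit with at most $f$ open components, forbidding AC loops and paralleled generators loses no information. It costs $O(c+2^f\ln|\Omega|)$ extra steps, however long the estimation process runs, and both terms are necessary.

We have not optimized the constant, and the bound is not useful for circuits as small as those tested in [9]. Our safety rule does not require loads to stay powered, or to be protected from improper voltage, during estimation. Those requirements remain to be treated, as do contactors that stick closed. It would also be useful to obtain the additive bound of Theorem 1 with the running time of Corollary 2.

## APPENDIX

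### A. Background results in graph connectivity

We use two standard facts.

*Fact 1 (Menger):* In a 2-connected graph, any two sets of at least two nodes are joined by two node-disjoint paths, each meeting the sets only at its respective ends. A path may be a single node.

*Fact 2:* A tree with $z$ marked leaves contains $\lfloor z/2\rfloor$ edge-disjoint paths, each joining two marked leaves. (Pair up an even number of the leaves with minimum total path length.)

A *frame* is a union of $e_0$ and some strands. A frame other than $e_0$ is 2-connected, since it is a union of cycles through $e_0$.

*Lemma 1:* Let $R$ be an ear of a frame $H$, with ends $a$ and $b$. Let $Y_a$ and $Y_b$ be strands of $H$ through $a$ and $b$, omitting the strand for an end equal to $r$ or $t$. Then $R\cup Y_a\cup Y_b$ contains a strand that contains $R$.

*Proof:* If $\{a,b\}=\{r,t\}$, take $R$. Otherwise Fact 1 gives two disjoint paths from $\{a,b\}$ to $\{r,t\}$ in $e_0\cup Y_a\cup Y_b$. Neither uses $e_0$, and $R$ joins them into a strand. ∎

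### B. Proof of Proposition 1

The inner nodes of a strand are all AC buses or all DC buses. If the strand has no virtual edge of a rectifier, it comes from a route. If it has one, it can be *completed* to a route by adding that rectifier and the opposite side of any trusted route through it.

The added part has $\varphi<1/8$. By (2), every strand $Y$ therefore satisfies
$$\varphi(Y)\le3/4\ \Longrightarrow\ Y\text{ is a strand of a trusted route, and }\varphi(Y)<1/8.\tag{3}$$
We call these strands trusted. They all lie in $B^+$.

*Lemma 2:* Every strand contained in $B^+$ is trusted.

*Proof:* Build $B^+$ from $e_0$ by repeatedly adding an ear that is part of a trusted strand. This is possible because a strand not contained in the current subgraph contains an ear of it. By Lemma 1, each intermediate subgraph is a frame.

Suppose inductively that all strands of the frame $H$ are trusted. Let $R$ be the next ear, with ends $a$ and $b$. Then $\varphi(R)<1/8$.

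Every cycle $C\subseteq H$ has $\varphi(C)<1/4$. Indeed, join $\{r,t\}$ to $C$ using Fact 1. The two arcs of $C$ then lie on two $r$–$t$ paths of $H$, each of which is $e_0$ or a trusted strand. With (3), this gives:

$(*)$ A strand contained in the union of a trusted strand and one cycle of $H$ is trusted.

Let $Q$ be a strand of $H\cup R$ that is not contained in $H$. It consists of $R$ and two disjoint paths $Q_a,Q_b\subseteq H$ from $a$ and $b$ to $\{r,t\}$. Lemma 1 gives a strand of this form with $\varphi<3/8$, which is trusted by (3).

Among trusted strands of this form, choose $L=R\cup L_a\cup L_b$ to maximize the total length of the common initial segments of $L_a$ with $Q_a$ and of $L_b$ with $Q_b$. We show that $L=Q$.

Suppose, without loss of generality, that $L_a\ne Q_a$. Each of these paths meets $\{r,t\}$ only at its last node, so neither is an initial segment of the other. Let $p_a$ be the last node of their common initial segment. Let $D_a$ be the part of $Q_a$ from $p_a$ to the next node $q_a$ on $L_a\cup L_b$.

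If $q_a\in L_a$, replace the part of $L_a$ between $p_a$ and $q_a$ by $D_a$. These two parts form a cycle of $H$, so the new strand is trusted by $(*)$. It has a longer common initial segment, a contradiction.

Hence $q_a\in L_b$. Since $q_a\notin Q_b$, we have $L_b\ne Q_b$. Define $p_b,D_b,q_b$ in the same way. The same argument gives $q_b\in L_a$. As $Q_a$ and $Q_b$ are disjoint, $q_a$ comes after $p_b$ on $L_b$, and $q_b$ comes after $p_a$ on $L_a$.

Replace $L_a$ and $L_b$ by the disjoint paths
$$L_a[a,p_a]+D_a+L_b[q_a,\text{end}],\qquad L_b[b,p_b]+D_b+L_a[q_b,\text{end}].$$
All new edges lie on the single cycle
$$D_a+L_b[q_a,p_b]+D_b+L_a[q_b,p_a].$$
By $(*)$ the new strand is trusted, again contradicting the choice of $L$. ∎

*Proof of (b).* Let $R$ be an ear of $B^+$. Lemma 1 extends it to a strand using parts of at most two trusted strands. This strand is not contained in $B^+$, so it has $\varphi>3/4$. Hence $\varphi(R)>1/2$.

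A state breaks at most $f$ members of any family of edge-disjoint ears. Averaging over $V$ shows that such a family has fewer than $2f$ members.

Every ear is a single edge or passes through one component of the graph obtained from $G^+$ by deleting the nodes of $B^+$. Suppose such a component has $z\ge2$ neighbors in $B^+$. Take a spanning tree of it and one edge to each neighbor. Fact 2 gives $\lfloor z/2\rfloor\ge z/3$ edge-disjoint ears.

Collect these ears over all components, together with all single-edge ears. The family is edge-disjoint, and its size is at least one third of the number of ends of ears. That number is therefore less than $6f$.

*Proof of (a).* Let $P\subseteq B$ be a route to $s$. Its rectifier, if any, is trusted, and the two virtual edges of that rectifier lie in $B^+$. The sensor edge $st$ also lies in $B^+$, since otherwise it would be an ear with $\varphi=0$.

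Thus the strands of $P$ lie in $B^+$ and are trusted by Lemma 2. Adding the contributions of at most two strands and one rectifier gives $\varphi(P)<3/8$. By (2), $P$ is trusted.

*Proof of (c).* It suffices to show that a radial action whose expected outcome has voltage at $s$ contains a trusted route to $s$. Let $A_0$ be a minimal subset of the action whose expected outcome still has voltage at $s$.

Take at most three edges $e_i\in A_0$. In some state of $V$, the action $A_0$ and all the actions $A_0\setminus\{e_i\}$ give their expected outcomes. In that state $A_0$ contains an intact route to $s$, and this route must use every $e_i$. So any three or fewer edges of $A_0$ lie on a common route.

If $A_0$ contained two routes to $s$, their first point of divergence would give two edges at $r$ or three edges at another node. No route contains such a set of edges. Hence $A_0$ contains exactly one route to $s$. It is intact in more than $7/8$ of $V$, so it is trusted. ∎

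### C. Proof of Proposition 2

The routes $P_z$ probed in line 4 are intact in every consistent state. We construct two kinds of challenge.

*Ear challenges.* Let $R$ be an ear of $B^+$ with ends $a$ and $b$. Extend it to a strand by Lemma 1, using the strands of $P_a$ and $P_b$ through those ends. If this strand contains a virtual edge of a rectifier, that edge lies in $B^+$ and hence not in $R$. It therefore comes from $P_a$ or $P_b$, and we complete the strand using that route.

The resulting route $P(R)$ contains all nonvirtual edges of $R$, and its other edges were verified in line 4. In a consistent state, $P(R)$ is intact exactly when $R$ is. Moreover $\varphi(P(R))>1/2$, so $P(R)\not\subseteq B$ by Proposition 1(a). Probing $P(R)$ and watching its sensor is thus a challenge.

*Tree challenges.* Close a tree of AC edges, all untrusted rectifiers and all DC lines, and watch all DC sensors. This is a challenge, since every route in it to a DC sensor uses a rectifier outside $B$.

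*Proof of (a).* Choose a random challenge by one of two methods, each with probability $1/2$.

1. Run Algorithm 2 on the AC edges of $M$ and use the resulting tree challenge.
2. Let $H$ consist of the edges of $G^+$ outside $B^+$ that are virtual or belong to $M$. Let $\mathcal L$ be the binary vector space of subsets of $H$ having even degree at every node outside $B^+$. Draw $J\in\mathcal L$ uniformly. If $J$ has a node of odd degree, it contains a path between two nodes of $B^+$, and hence an ear. Use the challenge of such an ear. Otherwise use the empty action.

Fix a consistent deviant state and an intact route $P\not\subseteq B$. By (I), $P\subseteq M$ and $|F\cap M|\le d$.

Suppose $P$ uses an untrusted rectifier. By Theorem 2, the first method gives an intact tree path to the AC end of that rectifier with probability at least $2^{-d}$. The rest of $P$ then makes the challenge fire.

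Otherwise, some strand of $P$ is not contained in $B^+$. It contains an intact ear $R_0$, and $R_0\in\mathcal L$. The intact members of $\mathcal L$ form a subspace of codimension at most $d$. Adding $R_0$ preserves this subspace and changes the parity at a fixed end of $R_0$, so half of its members have odd degree there. The second method therefore selects an intact ear with probability at least $2^{-d-1}$.

In either case the random challenge fires with probability at least $2^{-d-2}$. Averaging over $D$ proves (a).

*Proof of (b).* Suppose the escape is intact in a consistent state.

If it contains no rectifier, append the virtual sensor edge when it ends outside $B$. The result is an intact ear $R$ of $B^+$. Then $P(R)$ is an intact route not contained in $B$.

If it contains a rectifier, it starts at $r$ or at an AC bus $a$ of $B$. It ends at a DC bus $b$ of $B$ or at a sensor outside $B$. Prepend the part of $P_a$ before $a$ and append the part of $P_b$ after $b$, where applicable. The inner nodes of the escape lie outside $B$, so the result is a route. It is intact and not contained in $B$.

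In both cases the state is deviant. ∎

## REFERENCES

[1] R. F. Bailey and B. Stevens. Uncoverings on graphs and network reliability. arXiv:1012.2928, 2010.

[2] D. Bilò, K. Choudhary, S. Cohen, and M. Schirneck. Near-optimal replacement path coverings. arXiv:2608.07124, 2026.

[3] C. R. Coullard and L. Hellerstein. Independence and port oracles for matroids, with an application to computational learning theory. *Combinatorica*, 16, 1996.

[4] M. Dory and M. Parter. Fault-tolerant labeling and compact routing schemes. arXiv:2106.00374, 2021.

[5] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[6] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, 1995.

[7] A. Itai and M. Rodeh. The multi-tree approach to reliability in distributed networks. *Information and Computation*, 79, 1988.

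[8] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[9] Q. Maillet, H. Xu, N. Ozay, and R. M. Murray. Dynamic state estimation in distributed aircraft electric control systems via adaptive submodularity. In *Proc. IEEE Conference on Decision and Control*, 2013.

[10] D. Pritchard and R. Thurimella. Fast computation of small cuts via cycle space sampling. *ACM Transactions on Algorithms*, 7, 2011.

[11] V. Raghavan and S. R. Schach. Learning switch configurations. In *Proc. COLT*, 1990.

[12] G. Seroussi and N. H. Bshouty. Vector sets for exhaustive testing of logic circuits. *IEEE Transactions on Information Theory*, 34, 1988.

[13] S. Sheffield. Exploration trees and conformal loop ensembles. *Duke Mathematical Journal*, 147, 2009.

[14] M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.

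[15] S. Thiébaux, M.-O. Cordier, O. Jehl, and J.-P. Krivine. Supply restoration in power distribution systems: A case study in integrating model-based diagnosis and repair planning. In *Proc. UAI*, 1996.

[16] O. Weimann and R. Yuster. Replacement paths and distance sensitivity oracles via fast matrix multiplication. *ACM Transactions on Algorithms*, 9, 2013.

[17] H. Xu, U. Topcu, and R. M. Murray. A case study on reactive protocols for aircraft electric power distribution. In *Proc. IEEE Conference on Decision and Control*, 2012.

[18] S. Z. Yong, L. Gao, and N. Ozay. Weak adaptive submodularity and group-based active diagnosis with applications to state estimation with persistent sensor faults. arXiv:1701.06731, 2017.
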